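# How Far Benign Overfitting Extends Beyond Prediction: Lower Bounds under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Song, Ding and Sekhon use the ordinary least squares (OLS) interpolator to estimate the noise variance and a treatment effect when $p>n$. We ask how far their estimators can be improved when the data are Gaussian, the coefficients have bounded norm, and the covariance has given eigenvalues but unknown eigenvectors. Under an effective rank condition, the interpolator pays for the *sum* of the trailing eigenvalues. The unavoidable error depends instead on their *Euclidean norm* $\Delta$.

(i) For every spectrum, we bound above and below the least bias of a variance estimator that, like theirs, is a conservative quadratic form. (ii) For arbitrary estimators of the variance, or of the coefficient of a Gaussian treatment, we obtain the minimax rate $\min\{1,n^{-1/2}[1+\Delta/\log^2(e+\Delta)]\}$. The upper bound holds for every spectrum, and the lower bound under a condition on spectral gaps. In both results the trailing eigenvalues begin at a constant multiple of $n$, and the two bounds differ only in that multiple and in absolute constants.

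For eigenvalues $j^{-\alpha}$ and polynomially growing $p$ inside the benign range, root-$n$ estimation is possible if and only if $\alpha>1/2$. Even then the interpolator can miss this rate.

**Keywords:** benign overfitting; Frisch–Waugh–Lovell theorem; leave-one-out; minimax lower bound.

## 1 Introduction

### 1.1 Recent interest in inference with the OLS interpolator

The minimum $\ell_2$-norm OLS interpolator can predict well although it fits the noise exactly. Bartlett et al. (2020) described when this happens in terms of the eigenvalues of the covariance matrix.

Shen et al. (2023) asked whether the phenomenon carries over to estimation and inference. They estimate the noise variance from leave-one-out residuals and prove that the estimator is conservative. They estimate a treatment effect through a Frisch–Waugh–Lovell (FWL) formula. Their simulations suggest that both work best when the covariates are approximately of low rank. This leaves two questions. How much of the bias is avoidable? And which spectra allow root-$n$ estimation at all?

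Existing lower bounds do not answer these questions. With a known covariance, the variance can be estimated at the root-$n$ rate for $p=O(n)$ (Dicker, 2014). With an unknown covariance, consistency can fail when $p$ is polynomially larger than $n$ (Verzelen and Gassiat, 2018), and Kong and Valiant (2018) bounded the sample size needed for a fixed accuracy. The sharpest result we know is that of Lu (2026), who found the minimax rate for a coefficient when $p/n>1$ stays bounded and the eigenvalues lie in a fixed positive interval. These lower bounds are indexed by the dimension and take the worst case over spectra. Benign overfitting is a property of the individual spectrum, and it requires $p/n\to\infty$.

### 1.2 Contributions

We fix the spectrum and prove finite-sample bounds with absolute constants in a Gaussian model. Neither $p/n$ nor the condition number needs to be bounded. Table 1 gives an overview.

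*Conservative estimators.*

(a) *The interpolator.* Under an effective rank condition, Section 2 bounds the errors of both estimators of Shen et al. from below in terms of the sum of the trailing eigenvalues.

(b) *The least possible bias.* Section 3 shows that a conservative quadratic form can replace this sum by $\sqrt n$ times the Euclidean norm of the trailing eigenvalues. Up to the point where the tail begins, none can do better.

*Unrestricted estimators.*

(a) *The minimax rate.* Section 4 shows that arbitrary estimators can gain a squared logarithm over this Euclidean norm. For spectra without large gaps they can gain no more, with the same proviso about the tail.

(b) *A phase transition.* Section 5 finds the exact rates for benign power-law spectra.

**Table 1.** Summary of the main results.

| Result | Subject | Condition on the spectrum |
|---|---|---|
| Proposition 1 | Error of the interpolator | Large effective rank |
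| Theorem 1 | Least bias of a conservative quadratic form | None |
| Theorem 2 | Lower bound for all estimators | No large gaps |
| Theorem 3 | Corresponding upper bound | None |
| Corollary 1 | Exact rates | Benign power law |

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[p]=\{1,\dots,p\}$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\lesssim$ and $\asymp$ hide such constants. The absolute constants $C_0,C_1,C_2$ are fixed, sufficiently large integers. Throughout, $n$ exceeds an absolute constant.

For eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and real $m,x\ge0$, let
$$
T_m=\sum_{j>m}\lambda_j,\qquad \Delta_m=\Big(\sum_{j>m}\lambda_j^2\Big)^{1/2},\qquad b(x)=\max_{j}\min\Big\{\lambda_j,\frac{x^2}{\lambda_j}\Big\}.
$$
The function $b$ is nondecreasing, $b(x)\le x$, and $b(ax)\le a^2b(x)$ for $a\ge1$. If some eigenvalue is of order $x$, then $b(x)\asymp x$.

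## 2 The model and the OLS interpolator

### 2.1 Stochastic assumptions

The rows of $X\in\mathbb R^{n\times p}$ are independent $\mathsf N(0,\Sigma)$ vectors, where $\Sigma$ has eigenvalues $\lambda_1,\dots,\lambda_p$. Let $\varepsilon,v\sim\mathsf N(0,I_n)$ be independent of each other and of $X$.

**Assumption 1 (Linear model).** $y=X\beta+\sigma\varepsilon$, with $\|\beta\|\le1$ and $\sigma^2\in[1,2]$.

**Assumption 2 (Observational study).** $D=X\gamma+\sigma_Dv$ and $y=\tau D+X\beta+\sigma\varepsilon$, with $\|\beta\|,\|\gamma\|,|\tau|\le1$ and $\sigma^2,\sigma_D^2\in[1,2]$.

We estimate $\sigma^2$ under Assumption 1 and $\tau$ under Assumption 2. Expectations include the randomness of $X$. Suprema range over the displayed parameters and the eigenvectors of $\Sigma$, with the eigenvalues held fixed. Coefficients of norm at most $R$ are covered by replacing $\lambda_j$ with $R^2\lambda_j$.

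### 2.2 OLS in the classical regime

When $n>p$, the residual mean square is unbiased for $\sigma^2$. When $p\le n/2$, OLS estimates both targets with error $O(n^{-1/2})$, whatever the spectrum.

### 2.3 OLS in the high-dimensional regime

From now on $p\ge n$, unless stated otherwise. Let $K=XX^\top$ and $G=K^{-1}$. The estimators of Shen et al. (2023, Sections 5.4 and 4.2) are
$$
\widehat\sigma^2_{\rm loo}=\frac{\|\mathrm{diag}(G)^{-1}Gy\|^2}{\|\mathrm{diag}(G)^{-1}G\|_F^2},\qquad
\widehat\tau_{\rm fwl}=\frac{D^\top Gy}{D^\top GD}.
$$
We omit the intercept because all variables are centered.

**Proposition 1.** *Let $\kappa=T_{n/16}/n$, and suppose that $\lambda_j\le\kappa/C_1$ for all $j>n/16$. Then*
$$
\sup\ \mathbb E[\widehat\sigma^2_{\rm loo}-\sigma^2]\ge c\,b(\kappa),\qquad
\sup\ \mathbb E|\widehat\tau_{\rm fwl}-\tau|\ge c\min\{1,\lambda_1,\kappa\}.
$$

The number $\kappa$ is the implicit ridge penalty created by the trailing covariates (Tsigler and Bartlett, 2023). The hypothesis holds for large $n$ whenever overfitting is benign; see Section 5.2. Longer proofs are deferred to the Supplementary Material.

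## 3 Conservative variance estimation

### 3.1 Setting

Consider estimators $y^\top Ay$, where $A=A(X)$ is symmetric. Their conditional bias is
$$
\mathbb E[y^\top Ay\mid X]-\sigma^2=\sigma^2(\operatorname{tr}A-1)+\beta^\top X^\top AX\beta. \tag{1}
$$
We call $A$ *conservative* if $A\succeq0$ and $\operatorname{tr}A\ge1$. When $X$ has full row rank, this is exactly the condition for (1) to be nonnegative for all $\beta\in\mathbb R^p$ and $\sigma>0$. The class contains $\widehat\sigma^2_{\rm loo}$. Its least worst-case bias is
$$
\mathcal B=\inf_{A\text{ conservative}}\ \sup\ \mathbb E[y^\top Ay-\sigma^2].
$$

Let $P$ project onto the eigenvectors of the $\lfloor n/2\rfloor$ smallest eigenvalues of $K$, and put
$$
\widehat\sigma^2_{\rm pc}=y^\top Py/\lfloor n/2\rfloor .
$$
This is the usual residual mean square after adjusting for half of the principal components. It is conservative and needs no tuning. Spectral adjustments of this kind are well established; see Ćevid et al. (2020).

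### 3.2 The least possible bias

**Theorem 1.** *The following hold for every spectrum.*

*(a) Classical $(n>p)$: $\mathcal B=0$.*

*(b) High-dimensional $(n\le p)$:*
$$
c\,b\big(\Delta_{C_0n}/\sqrt n\big)\le\mathcal B\le C\,b\big(\Delta_{n/16}/\sqrt n\big).
$$
*The upper bound is achieved by $\widehat\sigma^2_{\rm pc}$, which also satisfies $\sup\mathbb E|\widehat\sigma^2_{\rm pc}-\sigma^2|\le C(1+\Delta_{n/16})/\sqrt n$.*

Part (a) restates the textbook fact in Section 2.2. Part (b) shows that the threshold $T_{n/16}/n$ of Proposition 1 can be replaced by $\Delta_{n/16}/\sqrt n$ while keeping conservativeness for every realized design. Whenever $\Delta_{C_0n}\asymp\Delta_{n/16}$, the resulting bias is optimal up to a constant.

**Remark 1 (Interpretation).** For a flat tail of $p\gg n$ eigenvalues $\lambda$, the new threshold is of order $\lambda\sqrt{p/n}$. This is the scale at which a spike separates from the sample spectrum (Baik et al., 2005). The interpolator's threshold is the larger quantity $\lambda p/n$.

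## 4 Unrestricted estimation

### 4.1 Setting

We now allow all estimators, including those that know the eigenvalues. Define
$$
\mathcal R_\sigma=\inf_{\widehat\sigma^2}\sup\mathbb E|\widehat\sigma^2-\sigma^2|,\qquad
\mathcal R_\tau=\inf_{\widehat\tau}\sup\mathbb E|\widehat\tau-\tau|,
$$
and
$$
r(\Delta)=\min\Big\{1,\ \frac1{\sqrt n}\Big(1+\frac{\Delta}{\log^2(e+\Delta)}\Big)\Big\}.
$$
A lower bound needs some variety among the eigenvalues: if they are all equal, then $\Sigma$ is known.

**Assumption 3 (No large gaps at level $\Delta$).** The number $\Delta$ satisfies $0<\Delta\le\min\{\Delta_{C_0n},n\}$. With $\omega=\Delta/\sqrt{C_0n}$ and $k=\lceil\log(e+\Delta)\rceil$, each interval
$$
\big[\omega(j-\tfrac14)^2/k^2,\ \omega j^2/k^2\big],\qquad j\in[k],
$$
contains an eigenvalue.

The assumption concerns only $O(\log n)$ eigenvalues. Every spectrum with $p>C_0n$ satisfies it at its own level $\min\{\Delta_{C_0n},n\}$ once $k$ eigenvalues are appended. Appending them increases $\Delta_{n/16}^2$ by at most $k\omega^2\le\Delta^2$.

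### 4.2 The minimax lower bound

**Theorem 2.** *If Assumption 3 holds at level $\Delta$, then*
$$
\min\{\mathcal R_\sigma,\mathcal R_\tau\}\ge c\,r(\Delta).
$$
*Moreover, every confidence interval for $\sigma^2$ or $\tau$ with coverage at least $0.9$ throughout the model has worst-case expected length at least $c\,r(\Delta)$.*

The two hypotheses place signal on the $k$ eigenvalues of Assumption 3, with weights whose first $k-1$ moments agree. Moment matching is a standard device (Cai and Low, 2011), and Kong and Valiant (2018) and Lu (2026) use related spectral constructions in regression.

The difficulty is to show that an *arbitrary* remaining spectrum hides the higher moments. We do this through an exact expansion of the characteristic function of $(K,y)$, whose terms are represented by random matrices of geometrically decreasing norm (Lemma 4).

### 4.3 Attaining the lower bound

**Theorem 3.** *For every spectrum and every $\Delta\ge\Delta_{n/16}$,*
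$$
\max\{\mathcal R_\sigma,\mathcal R_\tau\}\le C\,r(\Delta).
$$
*The estimators use no information about $\Sigma$ other than the number $\Delta$.*

Thus root-$n$ estimation is possible when $\Sigma$ is within bounded Frobenius distance of a matrix of rank at most $n/16$. It is impossible when Assumption 3 holds with $\Delta\to\infty$. This gives a precise meaning to the approximate low rank that Shen et al. found favorable.

We describe the variance estimator for $1\le\Delta\le n$. Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$. Let $\widehat T$ be the smallest eigenvalue of the Gram matrix of the first, and let $(K,y)$ come from the second. Put $k=\lceil\log(e+\Delta)/24\rceil$ and $\eta=C_2\sqrt n\,\Delta$. For $a\in[k]$, define
$$
Q_a=\big[K+\{(5+a/k)\eta-\widehat T\}I\big]^{-1},\qquad \nu_a=\frac1{\operatorname{tr}Q_a},\qquad L=\sum_{a}\nu_a^{-1/2}.
$$
The estimator is
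$$
\widehat\sigma^2_{\rm ext}=\sum_{a=1}^kc_a\,\nu_a\,y^\top Q_ay,\qquad
c_a=\frac1{L^2\nu_a}\prod_{l\ne a}\frac{\sqrt{\nu_l}+\sqrt{\nu_a}}{\sqrt{\nu_l}-\sqrt{\nu_a}}. \tag{2}
$$
We clip it to $[0,2]$, and return $1$ if a matrix to be inverted is not positive definite.

Each $\nu_ay^\top Q_ay$ is a ridge variance estimator (Liu et al., 2020) whose penalty may be negative. Negative penalties are known to help prediction (Kobak et al., 2020; Tsigler and Bartlett, 2023). Combining calibrated resolvents also underlies the estimator of Lu (2026), and a gain of $k^{-2}$ from approximation of degree $k$ appears in Kong and Valiant (2018).

## 5 Examples

### 5.1 Covariate models

*Standard normal and spiked models.* These are Gaussian versions of the designs simulated by Shen et al. Suppose that $p\ge Cn$ and that all eigenvalues equal $\lambda$, except for at most $n/16$ spikes $s_i\ge\lambda$. Theorem 1 gives
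$$
\mathcal B\asymp\lambda+\max_i\min\{s_i,\ \lambda^2p/(ns_i)\}.
$$
For $\Sigma=I$, a bias of constant order is therefore unavoidable for conservative quadratic forms. With one spike of size $\lambda p/n$, Proposition 1 shows that the bias of $\widehat\sigma^2_{\rm loo}$ exceeds the optimum by a factor of at least $cp/n$.

*Power-law model.* Here Theorems 1–3 are all sharp.

**Corollary 1.** *Fix $0<\alpha<1$ and $1<\theta<1/(1-\alpha)$. Let $\lambda_j=j^{-\alpha}$ and $p=\lfloor n^\theta\rfloor$. As $n\to\infty$, the following orders are exact, with constants depending on $(\alpha,\theta)$.*

| | $\mathcal B$ | $\mathcal R_\sigma$ and $\mathcal R_\tau$ |
|---|---|---|
| $\alpha<1/2$ | $p^{1/2-\alpha}/\sqrt n$ | $p^{1/2-\alpha}/(\sqrt n\log^2n)$ |
| $\alpha=1/2$ | $\sqrt{(\log n)/n}$ | $\sqrt{(\log n)/n}\,/(\log\log n)^2$ |
| $\alpha>1/2$ | $n^{-\alpha}$ | $n^{-1/2}$ |

*In all three cases, the worst-case bias of $\widehat\sigma^2_{\rm loo}$ and the worst-case error of $\widehat\tau_{\rm fwl}$ are at least of order $p^{1-\alpha}/n$.*

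*Proof.* Both $\Delta_{n/16}$ and $\Delta_{C_0n}$ have order $p^{1/2-\alpha}$, $\sqrt{\log n}$ and $n^{1/2-\alpha}$ in the three cases. Also $\kappa\asymp p^{1-\alpha}/n\gg n^{-\alpha}$, so Proposition 1 applies. The thresholds in Proposition 1 and Theorem 1 eventually lie in $[\lambda_p,1]$, where $b(x)\asymp x$.

For $\alpha>1/2$, the lower bound $n^{-1/2}$ holds for every spectrum (Section D.2, Step 4). For $\alpha\le1/2$, we check Assumption 3 with $\Delta=\Delta_{C_0n}$. Both $\omega$ and $\lambda_p/\omega\lesssim\sqrt{n/p}$ decay polynomially in $n$, whereas $k=O(\log n)$. Hence the intervals lie in $[\lambda_p,\omega]$. In this range consecutive eigenvalues have ratio $1+O(\omega^{1/\alpha})$, while the endpoints of each interval have ratio at least $1+1/(2k)$. Each interval therefore contains an eigenvalue. ∎

### 5.2 Connections with the prediction literature

Every spectrum in Corollary 1 is benign for prediction (Bartlett et al., 2020). Nevertheless, for $\alpha=1/4$ and $p=\lfloor n^{5/4}\rfloor$, no estimator improves on $n^{-3/16}/\log^2n$. For $\alpha=3/4$ and $p=n^3$, the root-$n$ rate is attainable, but the interpolator's errors are at least of order $n^{-1/4}$.

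The separation of the two thresholds is general. Theorem 4 of Bartlett et al. (2020) shows that vanishing expected excess risk requires an index $k^*=o(n)$ with $T_{k^*}/(\sqrt n\Delta_{k^*})\to\infty$. For large $n$,
$$
T_{k^*}-T_{n/16}\le\sqrt n\,\Delta_{k^*},\qquad \Delta_{n/16}\le\Delta_{k^*},\qquad \lambda_j\lesssim\Delta_{k^*}/\sqrt n\quad(j>n/16).
$$
Hence Proposition 1 applies and $\kappa\gg\Delta_{n/16}/\sqrt n$. If overfitting is benign and some eigenvalue is of order $\kappa$, the leave-one-out bias is thus suboptimal by a diverging factor.

## 6 Conclusion

The bias of the OLS interpolator is governed by the trace of the spectral tail, while the limits of estimation are governed by its Frobenius norm. Benign overfitting therefore guarantees neither that root-$n$ inference is possible nor that the interpolator attains it when it is.

Our bounds need not match if the spectrum has large gaps or drops sharply between the indices $n/16$ and $C_0n$. In particular, they do not replace the exact exponents of Lu (2026) for well-conditioned proportional designs. Binary treatments and upper bounds for non-Gaussian designs are not covered.

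---

# Supplementary Material

Section A collects preliminaries. Sections B, C and D prove the results of Sections 2, 3 and 4.

## A Preliminaries

Let $z_1,\dots,z_p$ be independent $\mathsf N(0,I_n)$ vectors, and put
$$
X_0=[\sqrt{\lambda_1}z_1,\dots,\sqrt{\lambda_p}z_p],\qquad V_l=z_lz_l^\top-I .
$$
We may write $X=X_0O$ with $O$ orthogonal, so that $K=\sum_l\lambda_lz_lz_l^\top$. Our named estimators depend on $X$ only through $K$, so we take $O=I$ when analyzing them.

**Lemma 1.** *For real coefficients $a=(a_l)$ and $t\ge n$, with probability at least $1-e^{-t}$,*
$$
\Big\|\sum_la_lV_l\Big\|\le C(\sqrt t\,\|a\|+t\|a\|_\infty).
$$
*For $1\le q\le2n$, the $L^q$ norm of the left side is at most $C(\sqrt n\|a\|+n\|a\|_\infty)$.*

*Proof.* For a unit vector $x$, apply Bernstein's inequality to $\sum_la_l\{(x^\top z_l)^2-1\}$. A union bound over a $1/4$-net of size $9^n$ gives the first claim (Vershynin, 2018, Sections 2.8 and 4.4). Integrating the tail gives the second. ∎

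**Lemma 2.** *Let $y=X_0\beta_0+\sigma\varepsilon$ with $\|\beta_0\|\le1$ and $\sigma^2\in[1,2]$, and let $O$ be an independent Haar orthogonal matrix. Then the law of $(X_0O,y)$ is a mixture of laws satisfying Assumption 1 with this $\sigma^2$. The conditional law of $X_0O$ given $(X_0,y)$ depends only on $K$.*

*Proof.* Given $O$, take $\beta=O^\top\beta_0$. Two matrices with the same Gram matrix $K$ differ by an orthogonal factor on the right, which Haar measure absorbs. ∎

Consequently, the total variation distance between two such mixtures is at most that between the corresponding laws of $(K,y)$.

**Lemma 3.** *(a) If $j>n/8$, then $\lambda_j\le4\Delta_{n/16}/\sqrt n$.*

*(b) Let $0<\omega\le\Delta_{C_0n}/\sqrt{C_0n}$ and $\pi_l=\min\{\lambda_l/\omega,1\}^2$. Then $\sum_l\pi_l\ge C_0n$.*

*Proof.* For (a), at least $n/16$ indices lie in $(n/16,j]$. For (b), if $\lambda_{C_0n}\ge\omega$, the first $C_0n$ terms equal one. Otherwise the remaining terms sum to $\Delta_{C_0n}^2/\omega^2$. ∎

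## B Deferred proof from Section 2

*Proof of Proposition 1.* Put $m=\lfloor n/16\rfloor$ and $T=T_m=n\kappa$. Fix $j\in[p]$ and let $\mu=\sqrt{\lambda_j}z_j$. Let $\Pi$ project onto the orthogonal complement of $\{z_l:l\le m\}$. Define $\Pi_j$ in the same way with $z_j$ omitted from the set.

With probability at least $1/2$, all of the following hold:
$$
\tfrac T2I\preceq\sum_{l>m}\lambda_lz_lz_l^\top\preceq2TI,\qquad \min_i\Pi_{ii}\ge\tfrac12,\qquad z_j^\top\Pi_jz_j\ge\tfrac n2,\qquad\|z_j\|^2\le2n .
$$
The first follows from Lemma 1, because $\Delta_m^2\le\lambda_{m+1}T\le T^2/(C_1n)$. The others follow from chi-squared tail bounds, since $1-\Pi_{ii}\sim\mathrm{Beta}(m/2,(n-m)/2)$ and $\Pi_j$ is independent of $z_j$.

On this event, $\Pi/(2T)\preceq G\preceq2I/T$. Hence $1/(4T)\le G_{ii}\le2/T$ and $\|\mathrm{diag}(G)^{-1}G\|_F^2\le64n$. Likewise $(K-\mu\mu^\top)^{-1}\succeq\Pi_j/(2T)$, so $x=\mu^\top(K-\mu\mu^\top)^{-1}\mu\ge\lambda_j/(4\kappa)$. The Sherman–Morrison formula gives
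$$
g:=\mu^\top G\mu=\frac x{1+x}\ge\tfrac15\min\{1,\lambda_j/\kappa\}.
$$

Take $\beta=e_j$. Since $\|\mathrm{diag}(G)^{-1}G\mu\|\ge(T/2)g/\|\mu\|$, the conditional bias on the event is at least
$$
\frac{\kappa^2g^2}{512\lambda_j}\ge c\min\{\lambda_j,\kappa^2/\lambda_j\}.
$$
It is nonnegative elsewhere. Maximizing over $j$ proves the first claim.

For the second, take $j=1$, $\beta=\gamma=e_1$, $\tau=0$ and unit variances. Then
$$
\widehat\tau_{\rm fwl}=\frac{g+v^\top G\mu+D^\top G\varepsilon}{D^\top GD}.
$$
Given $X$ and $\|v\|$, symmetry makes the last two terms of the numerator both nonnegative with probability at least $1/4$. If also $\|v\|^2\le2n$, then on the event above
$$
\widehat\tau_{\rm fwl}\ge\frac g{2g+8/\kappa}\ge c\min\{1,\lambda_1,\kappa\}.\qquad∎
$$

## C Deferred proofs from Section 3

### C.1 Upper bound in Theorem 1(b)

Put $\omega=\Delta_{n/16}/\sqrt n$, $m=\lfloor n/8\rfloor$, $Z=[z_1,\dots,z_m]$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$. Decompose
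$$
K=K_0+T_mI+F,\qquad K_0=Z\Lambda Z^\top,\qquad F=\sum_{j>m}\lambda_jV_j. \tag{3}
$$
Lemmas 1 and 3(a) give $\mathbb E\|F\|^2\le Cn^2\omega^2$. By Weyl's inequality, the $n-m$ smallest eigenvalues of $K-T_mI$ have absolute value at most $\|F\|$. Therefore
$$
\|PK_0\|\le\|P(K-T_mI)\|+\|F\|\le2\|F\|.
$$

Write $\beta=\beta'+\beta''$, where $\beta'$ keeps the coordinates with $\lambda_j>4\omega$. These coordinates lie in $[m]$. We have $\mathbb E\|X\beta''\|^2\le n\,b(4\omega)$. With $w=\Lambda^{-1/2}\beta'_{[m]}$,
$$
X\beta'=K_0Z(Z^\top Z)^{-1}w .
$$
Since $Z$ is independent of $F$ and $\mathbb E(Z^\top Z)^{-1}=I/(n-m-1)$,
$$
\mathbb E\|PX\beta'\|^2\le\frac{4\,\mathbb E\|F\|^2\,\|w\|^2}{n-m-1}\le Cn\,b(\omega).
$$
Thus $\mathbb E\|PX\beta\|^2\le Cn\,b(\omega)$, which bounds the bias.

Finally, with $n'=\lfloor n/2\rfloor$,
$$
n'(\widehat\sigma^2_{\rm pc}-\sigma^2)=\|PX\beta\|^2+2\sigma\varepsilon^\top PX\beta+\sigma^2(\varepsilon^\top P\varepsilon-n').
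$$
The last two terms have expected absolute values at most $\sigma^2+\mathbb E\|PX\beta\|^2$ and $C\sqrt n$. The bound on the absolute error follows from $b(\omega)\le\omega$. ∎

### C.2 Lower bound in Theorem 1(b)

We adapt the proof of the van Trees inequality (Gill and Levit, 1995), integrating by parts along rotations that preserve $K$.

We may assume that $\omega=\Delta_{C_0n}/\sqrt{C_0n}$ is positive. Fix $j$, and put $s=\lambda_j$, $\zeta=z_j$ and $M=\max\{1,s/\omega\}$. Dividing $A$ by its trace can only reduce (1). Apply Lemma 2 with $\beta_0=e_j$ and average $A$ over $O$. The worst-case bias is then at least $s\,\mathbb E[\zeta^\top A\zeta]$ for some $A=A(K)\succeq0$ of trace one. Since $s/M^2=\min\{s,\omega^2/s\}$, it suffices to show that
$$
\mathbb E[\zeta^\top A\zeta]\ge c/M^2. \tag{4}
$$

*Step 1. Integration by parts.* For $l\ne j$, let $u_l=s/\lambda_l$. Rotating columns $j$ and $l$ of $X_0$ into each other is a linear, volume-preserving flow that fixes $K$. At a suitable speed, its generator $\mathcal L_l$ satisfies $\mathcal L_l\zeta=z_l$ and $\mathcal L_lz_l=-u_l\zeta$.

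The Gaussian log-density has derivative $-(1-u_l)z_l^\top\zeta$ along this flow. Changing variables and differentiating at time zero gives
$$
\mathbb E[g(K)\,\mathcal L_lf]=(1-u_l)\,\mathbb E[g(K)f\,z_l^\top\zeta]
$$
for bounded measurable $g$ and polynomial $f$. Apply this entrywise to $z_l^\top Aw$, where $w$ is a vector of polynomials. After rearranging,
$$
\mathbb E[z_l^\top A\,\mathcal L_lw]=\mathbb E\big[\{\zeta+(1-u_l)V_l\zeta\}^\top Aw\big]. \tag{5}
$$

*Step 2. Averaging over columns.* All sums now run over $l\ne j$. With $\pi_l$ from Lemma 3(b), let $d=\sum\pi_l\ge C_0n-1$ and $a_l=\pi_l/d$. Define
$$
W=\sum a_lz_lz_l^\top,\qquad H=\sum a_l(1-u_l)V_l,\qquad U=\sum a_l^2u_l(u_l-1)z_lz_l^\top,
$$
and $\psi=(I+H)\zeta$. Then
$$
\mathcal L_l\psi=(I+H)z_l+a_lu_l(u_l-1)(\zeta z_l^\top+z_l\zeta^\top)\zeta .
$$
Averaging (5) with weights $a_l$, first for $w=\zeta$ and then for $w=\psi$, gives
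$$
\mathbb E[\psi^\top A\zeta]=\mathbb E\operatorname{tr}(AW),
$$
$$
\mathbb E[\psi^\top A\psi]=\mathbb E\big[\operatorname{tr}\{A(I+H)W\}+\zeta^\top UA\zeta+\|\zeta\|^2\operatorname{tr}(AU)\big].
$$

*Step 3. Concluding the proof.* Both $u_l$ and $|u_l-1|$ are at most $M\pi_l^{-1/2}$. Hence $\|U\|\le M^2\|W\|/d$, and Lemma 1 gives
$$
\mathbb E\|W-I\|^2\le Cn/d,\qquad \mathbb E\|H\|^2\le CM^2n/d.
$$
Recall that $A\succeq0$ has trace one and that $U$ is independent of $\zeta$. For $C_0$ large, we obtain $\mathbb E[\psi^\top A\zeta]\ge1/2$ and
$$
\mathbb E[\psi^\top A\psi]\le\mathbb E\big[\|I+H\|\,\|W\|\big]+2n\,\mathbb E\|U\|\le CM^2 .
$$
The Cauchy–Schwarz inequality yields (4). ∎

## D Deferred proofs from Section 4

### D.1 An expansion in the covariates without signal

Let $\mathcal J\subseteq[p]$ and $N=\sum_{l\in\mathcal J}\lambda_lz_lz_l^\top$. For a real symmetric matrix $\Theta$ and a matrix $H$ of polynomials in $(z_l)_{l\in\mathcal J}$, write
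$$
\xi_s=(I-\mathrm is\Theta)^{-1}-I,\qquad
\langle H\rangle=\frac{\mathbb E[He^{\mathrm i\operatorname{tr}(\Theta N)/2}]}{\mathbb E[e^{\mathrm i\operatorname{tr}(\Theta N)/2}]} .
$$
Diagonalizing $\Theta$ shows that the denominator is nonzero and that $\langle V_l\rangle=\xi_{\lambda_l}$. By independence, $\langle HH'\rangle=\langle H\rangle\langle H'\rangle$ when $H$ and $H'$ involve disjoint sets of columns.

**Lemma 4.** *Let $\omega>0$, $\pi_l=\min\{\lambda_l/\omega,1\}^2$ and $\rho=1/100$. Suppose that $d=\sum_{l\in\mathcal J}\pi_l\ge(C_0-1)n$. For $s\in[0,\omega]$ there are matrices $H_1(s),\dots,H_n(s),H_*(s)$ of polynomials in $(z_l)_{l\in\mathcal J}$ such that:*

*(i) $H_h(s)$ is a polynomial in $s$ of degree at most $h$, and $H_h(0)=0$;*

*(ii) $\mathbb E\|H_h(s)\|^2\le\rho^{2h}$ and $\mathbb E\|H_*(s)\|^2\le\rho^{2n}$;*

*(iii) for every $\Theta$, $\ \xi_s=\sum_{h=1}^n\langle H_h(s)\rangle+\langle H_*(s)\rangle\,\xi_s$.*

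*Proof. Step 1. Construction.* Choose disjoint groups $\mathcal J_1,\dots,\mathcal J_n\subseteq\mathcal J$ with weights $d_g=\sum_{l\in\mathcal J_g}\pi_l\ge d/(2n)$. Filling them greedily works, because each then has weight at most $d/(2n)+1\le d/n$. Put
$$
B_g=\sum_{l\in\mathcal J_g}\frac{\pi_l}{d_g}\Big(\frac s{\lambda_l}-1\Big)V_l,\qquad
B'_g=\sum_{l\in\mathcal J_g}\frac{\pi_l}{d_g}\,\frac s{\lambda_l}V_l .
$$
The resolvent identity reads
$$
\xi_s=\frac s\lambda\,\xi_\lambda+\Big(\frac s\lambda-1\Big)\xi_\lambda\xi_s .
$$
Averaging it over a group gives $\xi_s=\langle B_g'\rangle+\langle B_g\rangle\xi_s$. Iterate this along an ordering of the groups, and average over all orderings. This proves (iii) with
$$
H_h(s)=\frac{(n-h)!}{n!}\sum_{g_1,\dots,g_h\text{ distinct}}B_{g_1}\cdots B_{g_{h-1}}B'_{g_h},
$$
where $H_*$ is defined like $H_n$ with $B$ in place of $B'$. Property (i) is immediate.

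*Step 2. Norm bounds.* We remove the distinctness constraint by polarization and color coding (Alon et al., 1995). Give each group an independent uniform color $\chi(g)\in[h]$. Let $\epsilon_1,\dots,\epsilon_h$ be independent random signs, and set
$$
\bar B=\frac1n\sum_g\epsilon_{\chi(g)}B_g,\qquad \bar B'=\frac1n\sum_g\epsilon_{\chi(g)}B'_g .
$$
Expand $\epsilon_1\cdots\epsilon_h\bar B^{h-1}\bar B'$ and average over the signs. A tuple of groups survives exactly when its colors form a permutation of $[h]$. This has probability $h!/h^h$ for distinct groups and zero otherwise. Hence
$$
H_h(s)=\frac{n^h(n-h)!}{n!}\cdot\frac{h^h}{h!}\cdot\mathbb E_{\chi,\epsilon}\big[\epsilon_1\cdots\epsilon_h\,\bar B^{h-1}\bar B'\big].
$$
Each scalar factor is at most $e^h$.

Both $s/\lambda_l$ and $|s/\lambda_l-1|$ are at most $\pi_l^{-1/2}$. Given the colors and signs, $\bar B$ and $\bar B'$ therefore have the form $\sum a_lV_l$ with $|a_l|\le2\sqrt{\pi_l}/d$. Thus $\|a\|\le2/\sqrt d$ and $\|a\|_\infty\le2/d$. Lemma 1 with $q=2h$, and the inequalities of Hölder and Minkowski, give
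$$
(\mathbb E\|H_h(s)\|^2)^{1/2}\le\big(C\sqrt{n/d}\big)^h .
$$
The same argument applies to $H_*$. Taking $C_0$ large proves (ii). ∎

### D.2 Proof of Theorem 2

*Step 1. Moment matching.* Choose eigenvalues $s_j=\omega t_j^2/k^2$ with $t_j\in[j-\frac14,j]$, for $j\in[k]$. Let $\ell_j=\prod_{l\ne j}s_l/(s_l-s_j)$. Lagrange interpolation at zero gives
$$
\sum_j\ell_j=1,\qquad\sum_j\ell_js_j^h=0\quad(1\le h<k). \tag{6}
$$
If $t_l=l$ for all $l$, then $|\ell_j|=2(k!)^2/\{(k-j)!(k+j)!\}\le2$.

For general $t_l$, let $q(m)=m/(m-\frac14)$, which decreases to one. Compared with the case $t_l=l$, a factor of $|\ell_j|$ with $l<j$ grows by at most $q(j-l)q(j+l)$. A factor with $l>j$ grows by at most $q(l-j)q(l+j)/q(l)^2\le q(l-j)/q(l)$. Also
$$
\prod_{m\le M}q(m)\le\exp\sum_{m\le M}\frac1{4m-1}\le2M^{1/4}.
$$
Consequently,
$$
|\ell_j|\le2\prod_{m\le2j}q(m)\prod_{m\le j}q(m)\le10\sqrt j,\qquad\sum_j\frac{|\ell_j|}{s_j}\le\frac{50k^2}\omega .
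$$
Set $\delta=\min\{1,\omega/(50k^2)\}$ and $w_j=\delta\ell_j$. Then $\sum|w_j|/s_j\le1$, and hence $\sum|w_j|\le\omega$.

Let $\zeta_j$ be the column $z_l$ belonging to the chosen eigenvalue $s_j$. Write $w_j^\pm$ for the positive and negative parts of $w_j$. For $t\in[0,1]$, define
$$
a_j(t)=\sqrt{(1-t)w_j^-+tw_j^+},\qquad\sigma_t^2=2-t\delta,\qquad y_t=\sum_ja_j(t)\zeta_j+\sigma_t\varepsilon .
$$
The regression coefficients have squared norm $\sum a_j(t)^2/s_j\le1$, so Lemma 2 applies.

*Step 2. Differentiating the characteristic function.* For symmetric $\Theta$ and $u\in\mathbb R^n$, let $e_t=\exp\{\mathrm i\operatorname{tr}(\Theta K)/2+\mathrm iu^\top y_t\}$. Gaussian integration gives
$$
\phi_t:=\mathbb Ee_t=\mathbb E\big[e^{\mathrm i\operatorname{tr}(\Theta K)/2}\big]\exp\Big(-\frac12u^\top\Big[\sigma_t^2I+\sum_ja_j(t)^2(I+\xi_{s_j})\Big]u\Big).
$$
Since $\sum w_j=\delta$,
$$
\partial_t\phi_t=-\tfrac12\phi_t\,u^\top\Big(\sum_jw_j\xi_{s_j}\Big)u. \tag{7}
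$$

Let $\mathcal J$ index the other $p-k$ columns. As $k\le n$, Lemma 3(b) shows that Lemma 4 applies. By (6) and Lemma 4(i), $\sum_jw_jH_h(s_j)=0$ for $h<k$. Therefore
$$
\sum_jw_j\xi_{s_j}=\langle\Gamma\rangle+\sum_jw_j\langle H_*(s_j)\rangle(I+\xi_{s_j}),\qquad
\Gamma=\sum_jw_j\Big\{\sum_{h=k}^nH_h(s_j)-H_*(s_j)\Big\}. \tag{8}
$$

For a polynomial matrix $H$ in the columns of $\mathcal J$, independence and Gaussian integration give
$$
\mathbb E[e_t(\varepsilon^\top H\varepsilon-\operatorname{tr}H)]=-\sigma_t^2\,\phi_t\,u^\top\langle H\rangle u,
$$
$$
\mathbb E[e_t\,\varepsilon^\top H\zeta_j]=-\sigma_ta_j(t)\,\phi_t\,u^\top\langle H\rangle(I+\xi_{s_j})u .
$$
Together with (7) and (8), these show that $\partial_t\phi_t=\mathbb E[S_te_t]$ for $0<t<1$, where
$$
S_t=\frac{\varepsilon^\top\Gamma\varepsilon-\operatorname{tr}\Gamma}{2\sigma_t^2}+\sum_j\frac{w_j}{2\sigma_ta_j(t)}\,\varepsilon^\top H_*(s_j)\zeta_j .
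$$
The random variable $S_t$ does not depend on $(\Theta,u)$.

*Step 3. Total variation.* Lemma 4(ii) gives $(\mathbb E\|\Gamma\|^2)^{1/2}\le3\omega\rho^k$. For a fixed matrix $H$, the second moments of $\varepsilon^\top H\varepsilon-\operatorname{tr}H$ and $\varepsilon^\top H\zeta_j$ are at most $2n\|H\|^2$ and $n\|H\|^2$. Moreover,
$$
\sum_j\int_0^1\frac{|w_j|}{2a_j(t)}\,dt=\sum_j\sqrt{|w_j|}\le\sqrt{k\omega}.
$$
Using $\sqrt n\,\omega\le\Delta\le e^k$ and $k,\omega\le n$, we obtain
$$
\int_0^1\mathbb E|S_t|\,dt\le3\sqrt n\,\omega\rho^k+\sqrt{nk\omega}\,\rho^n\le3(e\rho)^k+n^{3/2}\rho^n\le\tfrac12 .
$$
The finite signed measure
$$
\mathcal A\mapsto\int_0^1\mathbb E\big[S_t\mathbf 1\{(K,y_t)\in\mathcal A\}\big]\,dt
$$
has Fourier transform $\phi_1-\phi_0$. It therefore equals the difference of the laws of $(K,y_1)$ and $(K,y_0)$. By Lemma 2, we have two mixtures at total variation distance at most $1/2$ whose noise variances differ by $\delta$.

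*Step 4. The noise variance.* Under these two mixtures, the absolute errors of any estimator sum in expectation to at least $\delta/2$. Hence $\mathcal R_\sigma\ge\delta/4$. An interval with coverage $0.9$ contains both variances with probability at least $0.3$ under either mixture, so its worst-case expected length is at least $0.3\delta$.

For every spectrum, the same conclusions hold with $n^{-1/2}$ in place of $\delta$. Indeed, take $\beta=0$ and variances $1+n^{-1/2}$ and $1$. The Kullback–Leibler divergence is at most $1/4$, and Pinsker's inequality applies. Finally, $\max\{\delta,n^{-1/2}\}\asymp r(\Delta)$.

*Step 5. The treatment effect.* As in Lu (2026), we let the treatment and the outcome share one signal direction. Given $y^\circ=X\beta^\circ+\sigma_\circ\varepsilon$ satisfying Assumption 1, draw an independent $g\sim\mathsf N(0,I_n)$ and set
$$
D=(y^\circ+g)/\sqrt2,\qquad y=(y^\circ-g)/\sqrt2 .
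$$
Gaussian conditioning shows that Assumption 2 holds with
$$
\tau=\frac{\sigma_\circ^2-1}{\sigma_\circ^2+1},\quad\gamma=\frac{\beta^\circ}{\sqrt2},\quad\beta=(1-\tau)\gamma,\quad\sigma_D^2=\frac{\sigma_\circ^2+1}2,\quad\sigma^2=\frac{2\sigma_\circ^2}{\sigma_\circ^2+1}.
$$
This transformation cannot increase total variation, and $d\tau/d\sigma_\circ^2\ge2/9$. Step 4 therefore applies to $\tau$. ∎

### D.3 Proof of Theorem 3

We may assume $1\le\Delta\le n$. A smaller $\Delta$ can be raised to one, and for a larger $\Delta$ a constant estimator suffices. We analyze (2) for all $\sigma^2\in[0,2]$. Put $\omega=\Delta/\sqrt n$ and $m=\lfloor n/8\rfloor$, so that $\eta=C_2n\omega$ and $m\le n'/2$. The columns $z_j$ now have length $n'$.

*Step 1. A good event.* Decompose the Gram matrix of each subsample as in (3). Let $\mathcal G$ be the event that, in both subsamples, $\|F\|\le\eta$ and $\lambda_j\|z_j\|^2\le\eta$ for all $j>m$.

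We have $\mathbb P(\mathcal G^c)\le C/n$. Lemma 1 handles $F$. For the other condition, $\lambda_jn'\le\eta/2$ by Lemma 3(a), and Markov's inequality for $(\|z_j\|^2-n')^4$ bounds the failure probability by
$$
Cn^2\eta^{-4}\sum_{j>m}\lambda_j^4\le Cn^2\eta^{-4}\cdot16n\omega^4\le C/n .
$$

On $\mathcal G$ we have $|\widehat T-T_m|\le\eta$. For $S\subseteq[p]$ with $|S|\le2$, let $Q_{a,S}$ be $Q_a$ with the columns in $S$ deleted from the second subsample. Its inverse is a positive semidefinite matrix of rank at most $m$ plus a matrix between $\eta I$ and $8\eta I$. Hence
$$
0\prec Q_{a,S}\preceq I/\eta,\qquad \frac\eta{n'}\le\nu_a\le\frac{16\eta}{n'},\qquad\nu_{a+1}-\nu_a\ge\frac\eta{kn'}. \tag{9}
$$
The last inequality holds because the derivative of $1/\operatorname{tr}Q$ with respect to the penalty is $\operatorname{tr}Q^2/(\operatorname{tr}Q)^2\ge1/n'$.

*Step 2. Leaving two covariates out.* We prove an elementary version of the anisotropic resolvent approximation (compare Knowles and Yin, 2017). Fix $a$, drop it from the notation, and let
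$$
W=X^\top QX-\mathrm{diag}\{\lambda_j/(\lambda_j+\nu)\}.
$$
For $|S|=2$, let $Z_S$ and $\Lambda_S$ collect the corresponding $z_j$ and $\lambda_j$, and put $U=\nu Z_S^\top Q_SZ_S-I$. The Woodbury formula gives
$$
W_{SS}=(I+\Lambda_S/\nu)^{-1}-\big\{I+\Lambda_S^{1/2}(I+U)\Lambda_S^{1/2}/\nu\big\}^{-1}.
$$
On $\mathcal G$, both inverses lie between $0$ and $I$. The matrix in braces lies between $(1\pm\|U\|)(I+\Lambda_S/\nu)$. Treating $\|U\|\le1/2$ and $\|U\|>1/2$ separately, we get $\|W_{SS}\|\le2\|U\|$.

Next,
$$
U/\nu=\{Z_S^\top Q_SZ_S-(\operatorname{tr}Q_S)I\}+\operatorname{tr}(Q_S-Q)\,I .
$$
The second term has norm at most $2/\eta$ on $\mathcal G$, since $Q_S-Q$ has rank at most two and lies between $0$ and $Q_S$. The event $\{0\prec Q_S\preceq I/\eta\}$ contains $\mathcal G$ and, like $Q_S$, is independent of $Z_S$. On it, the first term has conditional expected squared Frobenius norm $6\operatorname{tr}Q_S^2\le6n'/\eta^2$. With (9), this gives $\mathbb E[W_{jl}^2;\mathcal G]\le C/n$ for all $j,l$.

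Changing the sign of $z_j$ preserves $Q$ and $\mathcal G$, and changes the sign of $W_{jl}$ for $l\ne j$. The variables $W_{jl}\mathbf 1_{\mathcal G}$ with $j<l$ are thus orthogonal. Treating the diagonal by Minkowski's inequality, we obtain
$$
\mathbb E[(\beta^\top W\beta)^2;\mathcal G]\le C/n .
$$

Given the covariates and on $\mathcal G$, the centered terms $\sigma^2(\nu\varepsilon^\top Q\varepsilon-1)$ and $2\nu\sigma\varepsilon^\top QX\beta$ have variances at most $C/n$ and
$$
8\nu^2\eta^{-1}\beta^\top X^\top QX\beta\le C(\omega/n)(1+|\beta^\top W\beta|).
$$
Since $\nu_a\le C\omega$, it follows that
$$
\mathbb E\Big[\Big|\nu_ay^\top Q_ay-\sigma^2-\sum_j\beta_j^2\frac{\lambda_j\nu_a}{\lambda_j+\nu_a}\Big|;\ \mathcal G\Big]\le\frac{C(1+\omega)}{\sqrt n}. \tag{10}
$$

*Step 3. Extrapolation.* We use a Chebyshev–Markov rational function (Borwein and Erdélyi, 1995),
$$
f(\lambda)=L^{-2}\sin^2\Big(\sum_a\arctan\sqrt{\lambda/\nu_a}\Big),\qquad\lambda\ge0 .
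$$
By (9), $0\le f\le L^{-2}\le C\omega/k^2$. Define the polynomial $\Psi$ by
$$
2x\,\Psi(-x^2)=\prod_a(\sqrt{\nu_a}+x)-\prod_a(\sqrt{\nu_a}-x).
$$
Taking $x=\mathrm i\sqrt\lambda$ shows that
$$
\frac{f(\lambda)}\lambda=\frac{\Psi(\lambda)^2}{L^2\prod_a(\lambda+\nu_a)}.
$$
The numerator has degree less than $k$, the ratio equals one at zero, and $\Psi(-\nu_a)=\prod_{l\ne a}(\sqrt{\nu_l}+\sqrt{\nu_a})$. Partial fractions therefore give, with the weights in (2),
$$
f(\lambda)=\sum_ac_a\frac{\lambda\nu_a}{\lambda+\nu_a},\qquad\sum_ac_a=1 .
$$
Using $L^2\nu_a\ge1$ and (9),
$$
|c_a|\le\prod_{l\ne a}\frac{(\sqrt{\nu_l}+\sqrt{\nu_a})^2}{|\nu_l-\nu_a|}\le\frac{(64k)^{k-1}}{(a-1)!\,(k-a)!}.
$$
These deterministic bounds sum to $(128k)^{k-1}/(k-1)!\le e^{6k}$. Combining this with (10), and using the clipping on $\mathcal G^c$,
$$
\mathbb E|\widehat\sigma^2_{\rm ext}-\sigma^2|\le C\Big\{\frac\omega{k^2}+\frac{e^{6k}(1+\omega)}{\sqrt n}\Big\}.
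$$
Our choice of $k$ gives $e^{6k}\le C(e+\Delta)^{1/4}$. Since $\Delta\le n$, the right side is at most $Cn^{-1/2}\{1+\Delta/\log^2(e+\Delta)\}$. The error is also at most $2$, so $\mathcal R_\sigma\le Cr(\Delta)$.

*Step 4. The treatment effect.* Under Assumption 2, each of $D$, $(y+D)/3$ and $(y-D)/3$ follows a Gaussian linear model in $X$, with coefficient norm at most $1$ and noise variance at most $2$. Call these variances $\sigma_D^2$, $\sigma_+^2$ and $\sigma_-^2$. Then
$$
\tau=\frac{9(\sigma_+^2-\sigma_-^2)}{4\sigma_D^2}.
$$
Estimate all three by (2), and clip the estimate of $\sigma_D^2$ to $[1,2]$. The displayed function is Lipschitz on $[0,2]^2\times[1,2]$, so $\mathcal R_\tau\le Cr(\Delta)$. ∎
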